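# Necessary optimality conditions in nonconvex bilevel programming under a generic constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article concerns optimistic bilevel programs whose lower-level problem is finite-dimensional and nonconvex, with parameter-dependent inequality constraints. For $C^3$ lower-level data with locally bounded level sets, we introduce a pointbased qualification of the Mangasarian–Fromovitz type and derive Karush–Kuhn–Tucker conditions from it. We assume no partial calmness, inner semicontinuity, lower-level regularity, or second-order sufficiency. For $C^\infty$ data in finite dimensions and almost every quadratic perturbation of them, the qualification holds at *every* feasible point satisfying the boundedness assumption, and so for all upper-level objectives at once. If the lower-level solutions satisfy linear independence and the reference one satisfies strict complementarity, the qualification is equivalent to Lipschitzian stability of the reference point. It then gives an exact formula for the coderivative of the solution map, even at degenerate and nonunique solutions. The upper-level space may be any Banach space, and for unconstrained lower-level problems the multipliers are Lévy–Khintchine operators.

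**Keywords:** Bilevel programming; Constraint qualifications; Necessary optimality conditions; Coderivatives; Genericity

**Mathematics Subject Classifications:** 90C31; 90C46; 49J53

## 1. Introduction and overview

A bilevel program seeks the best point on the graph of the solution map of another optimization problem. Given a Banach space $X$, consider the *lower-level* solution map

$$\Psi(x):=\operatorname*{Argmin}_y\{f(x,y)\mid y\in K(x)\},\qquad K(x):=\{y\in\mathbb R^m\mid g_i(x,y)\le0,\ i=1,\dots,p\},\tag{1.1}$$

and the *optimistic* bilevel program

$$\text{minimize } F(x,y)\ \text{ subject to }\ G_j(x,y)\le0,\ j=1,\dots,l,\quad (x,y)\in\Gamma:=\operatorname{gph}\Psi.\tag{1.2}$$

No convexity is assumed. In ordinary nonlinear programming, multiplier rules rest on the Mangasarian–Fromovitz qualification. It is checked at the given point, does not involve the objective, characterizes stability [21], and holds at all feasible points of a generic problem. Our goal is a counterpart of this condition for (1.2). Let us first review three established approaches.

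The *first approach* replaces (1.1) by its Karush–Kuhn–Tucker (KKT) system. Generic properties of the resulting problem are known [1]. But without convexity it may miss the solutions of (1.2) [17], and even with convexity its local minimizers may be spurious [10]. Recent extensions to nonconvex problems assume that the lower-level critical points are nondegenerate, or locally unique in some direction [4,7]; see [13] for a discussion of regularity assumptions under constraints.

The *second approach* [20,22] uses the constraint $f(x,y)\le\varphi(x)$, where $\varphi$ is the lower-level optimal value. The Mangasarian–Fromovitz condition always fails for this constraint and is replaced by *partial calmness*. In this way Dempe, Dutta and Mordukhovich [11] obtained KKT conditions under lower-level regularity and inner semicontinuity or semicompactness of $\Psi$; see also [19]. They identified partial calmness as probably their most restrictive hypothesis and showed that it fails for a strongly convex quadratic example. It becomes weaker when the lower-level first-order [23] or second-order [16] conditions are added as constraints. For the combined program of [23] it is generic when $\dim X=1$ [15]. That result, like the description of $\Gamma$ in [14], relies on a finite classification of singularities, which is not available in arbitrary dimension.

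The *third approach* is to compute the normal cone to $\Gamma$, that is, the coderivative of $\Psi$; see [11, section 1]. We know of no exact formula at degenerate, nonunique global solutions of a general nonconvex problem.

In this article we remove the source of the difficulty in the second approach. The condition $y\in\Psi(x)$ compares $y$ with every competitor $y+u$, and the comparison degenerates at $u=0$. We write $u$ in weighted polar coordinates and divide each function by the power of the radius to which it vanishes. This *blow-up* produces a nondegenerate system with three kinds of multipliers, which we call *drift*, *jump*, and *diffusion* terms. The first kind appears in the KKT approach and the second in the value function approach. The third accounts for degenerate solutions and involves third derivatives.

For $C^3$ lower-level data with locally bounded level sets, we define a qualification condition (BQ) and prove the following.

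- Under (BQ), taken jointly with the upper-level constraints, every local solution of (1.2) satisfies an explicit KKT system. If $X=\mathbb R^n$, it has at most $n$ jump and diffusion terms (Theorem 3.1).
- Under lower-level linear independence and strict complementarity, (BQ) is equivalent to Lipschitzian stability, and the KKT system describes the normal cone to $\Gamma$ exactly. If also $X$ is Hilbert and the data are $C^4$, then $\Gamma$ is locally diffeomorphic to a *convex* set (Theorems 4.2 and 4.3).
- For $C^\infty$ data, arbitrary finite $n,m,p,l$, and almost every quadratic perturbation, (BQ) holds at all feasible points where the level sets are locally bounded (Theorem 5.1).
- For $p=0$ the multipliers are Lévy–Khintchine operators, and in infinite dimensions every such operator with a compactly supported jump measure occurs (Theorem 6.1).

Without linear independence and strict complementarity, our conditions are of the weak stationarity type and are not claimed to be exact. Nonsmooth lower-level data and lower-level equality constraints are not treated.

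Several ingredients have predecessors. Multipliers for competing solutions go back to Mirrlees [17]. Araujo and Moreira [3] added a multiplier for the second-order condition in moral hazard problems; compare also [16]. Blowing up the diagonal of a two-point function is a known device in geometric analysis [2,8], and parabolic variations are classical in optimization [6]. The symmetric treatment of objective and constraints comes from generalized semi-infinite programming [12]. Our use of Sard's theorem is related to [5].

The article is organized as follows. Section 2 introduces (BQ) and the blow-up. Section 3 derives the optimality conditions, and section 4 treats regular lower-level constraints. Section 5 proves genericity. Section 6 concerns the Lévy–Khintchine form of the multipliers.

## 2. Lower-level tests and the blow-up construction

Put $W:=X\times\mathbb R^m$, $w=(x,y)$, and $g_0:=f$. Throughout, $g_0,\dots,g_p$ are of class $C^3$ on $W$, and $\nabla$ denotes the derivative in $w$. Vectors indexed by a subset of $\{0,\dots,p\}$ are extended by zeros. We fix $\bar w=(\bar x,\bar y)\in\Gamma$ and use the following *level boundedness* condition.

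**(LB)** For some $\varepsilon>0$, the sets $\{z\in K(x)\mid f(x,z)\le f(\bar w)+\varepsilon\}$ are uniformly bounded for $x$ near $\bar x$.

As in [18], $\xi\in W^*$ is an *$\varepsilon$-normal* to $\Gamma$ at $w$ if $\langle\xi,w'-w\rangle\le\varepsilon\|w'-w\|+o(\|w'-w\|)$ for $w'\in\Gamma$. The $0$-normals form the Fréchet normal cone $\widehat N(w;\Gamma)$. The *basic normal cone* $N(\bar w;\Gamma)$ consists of the weak$^*$ limits of sequences of $\varepsilon_k$-normals at $w_k\to\bar w$ with $\varepsilon_k\to0$. The *coderivative* is
$$D^*\Psi(\bar w)(\eta):=\{\xi\in X^*\mid(\xi,-\eta)\in N(\bar w;\Gamma)\}.$$

Let $\mathcal L(w,\mu):=\sum_{i=0}^p\mu_ig_i(w)$. For $z\in\Psi(\bar x)$ put

$$I(z):=\{0\}\cup\{i\ge1\mid g_i(\bar x,z)=0\},\qquad \Lambda(z):=\{\mu\in\mathbb R^{I(z)}_+\mid\nabla_y\mathcal L(\bar x,z,\mu)=0\}.$$

By the Fritz John theorem, $\Lambda(z)\neq\{0\}$. Let $I:=I(\bar y)$, let $I_+$ be the union of the supports of the elements of $\Lambda(\bar y)$, and let $I_0:=I\setminus I_+$. Denote by $A(w)$ the matrix with rows $\nabla_yg_i(w)$, $i\in I_+$, and set

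$$\bar A:=A(\bar w),\qquad D:=\ker\bar A,\qquad M:=\ker\bar A^\top .$$

The cone $\Lambda(\bar y)$ contains a vector $\hat\mu$ that is positive on $I_+$. Hence $\Lambda(\bar y)$ spans $M$, and

$$\bar Ae\le0\ \Longrightarrow\ e\in D,\tag{2.1}$$

$$\big[\kappa\in\mathbb R^I,\ \ \kappa|_{I_0}\ge0,\ \ \nabla_y\mathcal L(\bar w,\kappa)=0\big]\ \Longrightarrow\ \kappa|_{I_0}=0.\tag{2.2}$$

For (2.1), multiply by $\hat\mu$. For (2.2), add a large multiple of $\hat\mu$ to $\kappa$.

**Definition 2.1** (Drift, jumps, and diffusion).

(a) The *drift space* $\mathcal B\subset W^*$ is spanned by the *generators*
$$\nabla g_i(\bar w),\ \ i\in I\setminus\{0\},\qquad\text{and}\qquad \nabla\big[\nabla_y\mathcal L(\cdot,\mu)d\big](\bar w),$$
where $\mu$ and $d$ run through fixed bases of $M$ and $D$.

(b) A *jump test* is a function
$$\tau(x,y)=\mathcal L(x,z,\mu)-\mu_0f(x,y)\quad\text{with }z\in\Psi(\bar x)\setminus\{\bar y\},\ \ 0\ne\mu\in\Lambda(z).$$

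(c) A *diffusion test* is a function
$$\tau(w)=\tfrac12\nabla^2_{yy}\mathcal L(w,\mu)[d,d]+\nabla_y\mathcal L(w,\mu)e+\nabla_y\mathcal L(w,\kappa)d,$$
where $0\ne d\in D$, $e\in\mathbb R^m$, $0\ne\mu\in\Lambda(\bar y)$, and $\kappa\in\mathbb R^I$ satisfy

$$q_i:=\nabla_yg_i(\bar w)e+\tfrac12\nabla^2_{yy}g_i(\bar w)[d,d]\le0,\quad\mu_iq_i=0\qquad(i\in I_+),\tag{2.3}$$

$$\nabla_yg_i(\bar w)d\le0,\quad\kappa_i\ge0,\quad\kappa_i\nabla_yg_i(\bar w)d=0\qquad(i\in I_0),\tag{2.4}$$

$$\nabla^2_{yy}\mathcal L(\bar w,\mu)d+\nabla_y\mathcal L(\bar w,\kappa)=0.\tag{2.5}$$

A jump test compares $\bar y$ with another solution. A diffusion test compares it with the infinitesimally close point $\bar y+rd+r^2e$, and exists only when second-order sufficiency fails. All tests vanish at $\bar w$, and positive multiples of tests are tests.

Let $\mathcal A$ be the set of gradients $\nabla\tau(\bar w)$ of all tests. Define

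$$\mathcal C:=\operatorname{cl}\big(\mathcal B+\operatorname{cone}\mathcal A\big),\qquad V:=\mathcal B^\perp\subset W,\qquad \mathcal V:=\{v\in V\mid\langle a,v\rangle>0\ \text{ for all }a\in\mathcal A\}.$$

Here "cone" denotes all finite nonnegative combinations, including $0$, and the closure is taken in norm.

**Definition 2.2** (Bilevel qualification). Condition **(BQ)** holds at $\bar w$ if the generators of $\mathcal B$ are linearly independent and $\mathcal V\neq\emptyset$. It holds *jointly* with the upper-level constraints if, moreover, some $v\in\mathcal V$ satisfies $\nabla G_j(\bar w)v<0$ whenever $G_j(\bar w)=0$.

We now construct the blow-up. Put

$$h_0(w,u):=f(x,y+u)-f(x,y),\qquad h_i(w,u):=g_i(x,y+u)\quad(i\ge1).$$

Let $P$ be the orthogonal projector onto the range of $\bar A$. For $w$ near $\bar w$ define the linear maps

$$C(w):=-\big(PA(w)|_{D^\perp}\big)^{-1}PA(w)|_D:D\to D^\perp,\qquad S(w)d:=A(w)\big(d+C(w)d\big)\in M\quad(d\in D).$$

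Both vanish at $\bar w$. Since $S(w)$ is a Schur complement,

$$\operatorname{rank}A(w)=\operatorname{rank}\bar A+\operatorname{rank}S(w).\tag{2.6}$$

Let $E$ be the $C^2$ map whose components are $g_i(w)$, $i\in I\setminus\{0\}$, and $\langle\mu,S(w)d\rangle$, with $\mu,d$ from the fixed bases. Consider the cylinder

$$Z:=\{\zeta=(r,d,e)\in\mathbb R\times D\times D^\perp\mid|d|^2+|e|^2=1\}.$$

For $\zeta\in Z$ put $\hat d:=d+C(w)d+re$ and $u=u(w,\zeta):=r\hat d$. Define the $C^1$ functions

$$c_i(w,\zeta):=\begin{cases}\nabla_yg_i(w)e+\int_0^1(1-s)\nabla^2_{yy}g_i(x,y+su)[\hat d,\hat d]\,ds,&i\in I_+,\\[3pt]\int_0^1\nabla_yg_i(x,y+su)\hat d\,ds,&i\in I_0,\\[3pt]h_i(w,u),&i\notin I.\end{cases}$$

Let $\delta_i$ equal $2$, $1$, and $0$ in these three cases, respectively.

Call $\zeta$ *active* if $r\ge0$ and $c(\bar w,\zeta)\le0$. Let $\Xi(\zeta)$ be the tangent space to $Z$ if $r>0$, and the tangent space to the spherical factor of $Z$ if $r=0$. Denote by $\Omega$ the set of pairs $(\zeta,\omega)$ such that $\zeta$ is active, $\omega$ lies in the unit simplex of $\mathbb R^{1+p}$, and

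$$\omega_ic_i(\bar w,\zeta)=0\ \text{ for all }i,\qquad\nabla_\zeta\langle\omega,c\rangle(\bar w,\zeta)=0\ \text{ on }\Xi(\zeta).\tag{2.7}$$

Finally, put $a(\zeta,\omega):=\nabla_w\langle\omega,c\rangle(\bar w,\zeta)$ and $\mathcal A_0:=a(\Omega)$.

**LEMMA 2.3** (Blow-up). *Under* (LB) *there are $R>0$ and a neighborhood $U$ of $\bar w$ with the following properties.*

(i) *The gradients at $\bar w$ of the components of $E$ are the generators of $\mathcal B$.*

(ii) *Let $w\in U$ and $E(w)=0$. Then $y\in K(x)$ and $h_i(w,u(w,\zeta))=r^{\delta_i}c_i(w,\zeta)$ for all $i$ and $\zeta$. Every $u\ne0$ equals $u(w,\zeta)$ for a unique $\zeta$ with $r>0$, and $r<R$ if $h(w,u)\le0$. If also $w\in\Gamma$, then $\max_ic_i(w,\zeta)\ge0$ whenever $r\ge0$.*

(iii) *The set $\mathcal A_0$ is norm compact, and $\mathcal B+\mathcal A=\mathcal B+(0,\infty)\mathcal A_0$.*

*Proof.* For $\mu\in M$ we have $\bar A^\top\mu=0$, and also $C(\bar w)=0$. So $\langle\mu,A(w)C(w)d\rangle$ has zero derivative at $\bar w$, which gives (i).

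Taylor's formula yields

$$h_i(w,u(w,\zeta))=r^{\delta_i}c_i(w,\zeta)+\rho_i(w,\zeta),\tag{2.8}$$

where $\rho_i$ equals $h_i(w,0)+r(S(w)d)_i$ for $i\in I_+$, equals $h_i(w,0)$ for $i\in I_0$, and is zero otherwise. For fixed $\zeta$, each $\rho_i$ is a linear combination of the components of $E$.

The map $\zeta\mapsto rd+r^2e$ is a diffeomorphism of $\{r>0\}$ onto $\mathbb R^m\setminus\{0\}$. The vector $u(w,\zeta)$ is the image of $rd+r^2e$ under an invertible linear map close to the identity. Thus (LB) provides $R$. If $w\in\Gamma$, the vector $h(w,u)$ is never strictly negative. This gives the last claim of (ii) for $r>0$, and for $r=0$ by continuity.

The set $\Omega$ is closed, and bounded by (ii), so $\mathcal A_0$ is compact. To finish the proof of (iii), we match the pairs in $\Omega$ with the tests.

*Case $r>0$.* Put $z:=\bar y+rd+r^2e$ and $\mu_i:=r^{-\delta_i}\omega_i$. By (ii), $\zeta$ is active exactly when $z\in\Psi(\bar x)$. The first condition in (2.7) says that $\mu$ is supported on $I(z)$. Given this, the second is equivalent to

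$$\nabla_y\mathcal L(\bar x,z,\mu)=0.\tag{2.9}$$

By (2.8), $a(\zeta,\omega)$ agrees modulo $\mathcal B$ with the gradient of
$$w\mapsto\mathcal L(x,y+u(w,\zeta),\mu)-\mu_0f(w).$$
By (2.9), this is the gradient of the jump test given by $(z,\mu)$. Every jump test arises in this way up to a positive factor.

*Case $r=0$.* Now $c_i(\bar w,\zeta)$ equals $q_i$ on $I_+$, equals $\nabla_yg_i(\bar w)d$ on $I_0$, and is negative otherwise. If $\zeta$ is active, then $d\ne0$ by (2.1). Put $\mu:=\omega|_{I_+}$ and $\kappa^0:=\omega|_{I_0}$.

The curve $s\mapsto(sd,s^2e)$ crosses the sphere transversally at $s=1$, and each product $\omega_ic_i$ vanishes along it. So stationarity on the sphere is equivalent to stationarity on $D\times D^\perp$, which reads

$$\bar A^\top\mu=0,\qquad b:=\nabla^2_{yy}\mathcal L(\bar w,\mu)d+\nabla_y\mathcal L(\bar w,\kappa^0)\in D^\perp.\tag{2.10}$$

Choose $\kappa^+\in\mathbb R^{I_+}$ with $b=-\bar A^\top\kappa^+$, and let $\kappa:=\kappa^0+\kappa^+$. Then (2.3)–(2.5) hold, and $\mu\ne0$ by (2.2). We have obtained a diffusion test $\tau$.

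Let primes denote derivatives at $\bar w$ in a direction $v\in W$. Since $S'd=A'd+\bar AC'd$,

$$\langle a(\zeta,\omega)-\nabla\tau(\bar w),v\rangle=\langle b,C'd\rangle-\langle\kappa^+,A'd\rangle=-\langle\kappa^+,S'd\rangle.$$

Hence $a(\zeta,\omega)-\nabla\tau(\bar w)\in\mathcal B$.

Conversely, take a diffusion test. Projecting $e$ onto $D^\perp$ changes its gradient by an element of $\mathcal B$. Replacing $(d,e,\mu,\kappa)$ by $(sd,s^2e,t\mu,st\kappa)$ multiplies the test by $s^2t$. Suitable $s,t>0$ give a pair in $\Omega$. ∎

Note that the equivalence of the stationarity condition in (2.7) with (2.9) or (2.10) does not use the sign of $\omega$.

**LEMMA 2.4** (Separation). *Assume* (LB), *and let $\mathcal G\subset W^*$ be finite.*

(i) *If no $v\in\mathcal V$ is positive on $\mathcal G$, then $\mathcal B$ meets $\operatorname{cl\,co}(\mathcal A_0\cup\mathcal G)$.*

(ii) *Suppose that some $\hat v\in\mathcal V$ is positive on $\mathcal G$. Then*

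$$\mathcal C=\mathcal B+\operatorname{cone}(\operatorname{cl\,co}\mathcal A_0).\tag{2.11}$$

*Moreover, if $\langle\xi,v\rangle\ge0$ for every $v\in\mathcal V$ that is positive on $\mathcal G$, then $\xi\in\mathcal C+\operatorname{cone}\mathcal G$.*

*Proof.* The closed convex hull in (i) is norm compact by Mazur's theorem, and $\mathcal B$ is finite-dimensional. If they were disjoint, weak$^*$ separation would give $v\in V$ that is positive on $\mathcal A_0\cup\mathcal G$. By Lemma 2.3(iii), $v\in\mathcal V$, a contradiction.

For (ii), $\hat v$ vanishes on $\mathcal B$ and is bounded below by a positive number on the compact set $\operatorname{cl\,co}\mathcal A_0$. So the right-hand side of (2.11) is closed, and (2.11) follows. Now apply (i) to $\mathcal G\cup\{-\xi\}$. Pairing the resulting convex combination with $\hat v$ shows that the weight of $-\xi$ is positive. Dividing by this weight completes the proof. ∎

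## 3. Bilevel programs with general smooth constraints

In this section the lower-level solution may be nonunique and degenerate. Its Lagrange multipliers may be nonunique or may fail to exist.

**THEOREM 3.1** (Necessary conditions without partial calmness). *Let* (LB) *and* (BQ) *hold at $\bar w\in\Gamma$.*

(i) *For each $v\in\mathcal V$ there is a $C^1$ curve $w(t)=\bar w+tv+o(t)$ with $\Psi(x(t))=\{y(t)\}$ for all small $t>0$.*

(ii) *Let $\bar w$ be a local solution of* (1.2), *let $F$ and $G_j$ be Fréchet differentiable at $\bar w$, and let* (BQ) *hold jointly with the upper-level constraints. Then there are $\alpha_j\ge0$ with $\alpha_jG_j(\bar w)=0$ such that*

$$\nabla F(\bar w)+\sum_{j=1}^l\alpha_j\nabla G_j(\bar w)\in\mathcal C.\tag{3.1}$$

(iii) *If $X=\mathbb R^n$, then* (3.1) *means that there are numbers $\gamma_i$, vectors $\beta_\mu\in D$, and tests $\tau_1,\dots,\tau_N$ with $0\le N\le n$ such that*

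$$\nabla F(\bar w)+\sum_j\alpha_j\nabla G_j(\bar w)=\sum_{i\in I\setminus\{0\}}\gamma_i\nabla g_i(\bar w)+\sum_\mu\nabla\big[\nabla_y\mathcal L(\cdot,\mu)\beta_\mu\big](\bar w)+\sum_{s=1}^N\nabla\tau_s(\bar w),\tag{3.2}$$

*where $\mu$ runs through a basis of $M$.*

*Proof.* By (BQ) and Lemma 2.3(i), $\nabla E(\bar w)$ is onto and has kernel $V$. The implicit function theorem gives a $C^1$ curve in $E^{-1}(0)$ through $\bar w$ with velocity $v$. We claim that, for small $t>0$,

$$\max_ic_i(w(t),\zeta)>0\quad\text{whenever }0\le r\le R.\tag{3.3}$$

Otherwise there are $t_k\downarrow0$ and $\zeta_k\to\bar\zeta$ with $0\le r_k\le R$ and $c(w(t_k),\zeta_k)\le0$. Then $\bar\zeta$ is active, and $J:=\{i\mid c_i(\bar w,\bar\zeta)=0\}$ is nonempty by Lemma 2.3(ii).

Every $\omega$ with $(\bar\zeta,\omega)\in\Omega$ satisfies $\langle a(\bar\zeta,\omega),v\rangle>0$. By Gordan's theorem of the alternative, there is therefore $\xi\in\Xi(\bar\zeta)$ with

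$$\theta_i:=\nabla_wc_i(\bar w,\bar\zeta)v-\nabla_\zeta c_i(\bar w,\bar\zeta)\xi>0\qquad(i\in J).$$

In a product chart of $Z$ put $\zeta_k':=\zeta_k+t_k\xi$. By the definition of $\Xi$, its radial coordinate is nonnegative for large $k$. Since $c$ is $C^1$,

$$c_i(\bar w,\zeta'_k)=c_i(w(t_k),\zeta_k)-t_k\theta_i+o(t_k)<0\qquad(i\in J).$$

The remaining components are negative by continuity. This contradicts Lemma 2.3(ii) and proves (3.3).

By (3.3) and Lemma 2.3(ii), $y(t)\in K(x(t))$, and no $u\ne0$ satisfies $h(w(t),u)\le0$. So $y(t)$ is the unique lower-level solution, which proves (i).

To prove (ii), let $\mathcal G:=\{-\nabla G_j(\bar w)\mid G_j(\bar w)=0\}$. If $v\in\mathcal V$ is positive on $\mathcal G$, the curve from (i) is feasible for (1.2) for small $t>0$. Hence $\nabla F(\bar w)v\ge0$, and Lemma 2.4(ii) gives (3.1).

In finite dimensions $\operatorname{co}\mathcal A_0$ is compact, so $\mathcal C=\mathcal B+\operatorname{cone}\mathcal A$ by (2.11). Since $\dim M\ge1$, we have $\operatorname{rank}\bar A\le|I|-1$. Consequently,

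$$\dim\mathcal B=|I|-1+\dim M\cdot\dim D\ge m.$$

Carathéodory's theorem for cones, applied in $W^*/\mathcal B$, gives (iii). ∎

**Remark 3.2** (Comparison with the value function conditions). The gradient of a jump test is
$$\big(\nabla_x\mathcal L(\bar x,z,\mu)-\mu_0\nabla_xf(\bar w),\ -\mu_0\nabla_yf(\bar w)\big).$$
Thus the system of [11, Remark 3.4] is an instance of (3.2) with no diffusion terms and all $\beta_\mu=0$. The independence phenomenon of [11, Remark 3.1] survives without partial calmness: if $\Psi(\bar x)=\{\bar y\}$, then $\nabla_xf(\bar w)$ does not occur in (3.2). In general, neither (BQ) nor (3.2) changes when a function of $x$ is added to $f$.

**Remark 3.3** (Signs of the multipliers). The numbers $\gamma_i$ in (3.2) are free in sign. Signs can be recovered for any set of active constraints whose deletion leaves $\bar y$ a local lower-level minimizer.

Take a smooth $\chi(y)\ge0$ with $\chi(\bar y)>0$ and small support. Replace these $g_i$ by $g_i-\chi$ at the lower level, and impose $g_i\le0$ at the upper level. The new feasible set contains $\bar w$ and is contained in the old one. So Theorem 3.1 applies whenever the new program satisfies (BQ) jointly, and these constraints then have signed multipliers.

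**Example 3.4** (Diffusion terms are needed). Let $p=l=0$ and $f(x,y)=y^4+x_1y^2+x_2y$. At a critical point $y$,
$$f(x,z)-f(x,y)=(z-y)^2\big[(z+y)^2+2y^2+x_1\big].$$
Hence
$$\Gamma=\{x_2=-4y^3-2x_1y,\ \ x_1\ge-2y^2\},$$
and $F=x_1+3y^2$ attains its strict minimum on $\Gamma$ at the origin.

The map $\Psi$ is inner semicontinuous there. Yet the conditions of [11, Theorem 3.1] fail, because they require $\nabla_xF(0)=0$. Adding a multiplier for $\nabla_yf=0$ does not help, since $\mathcal B=\mathbb R(0,1,0)$. On the other hand, (BQ) holds with $v=(1,0,0)$, and $\nabla F(0)=(1,0,0)$ is the gradient of the diffusion test $\frac12\nabla^2_{yy}f$.

## 4. Bilevel programs with regular lower-level constraints

We next show that the cone $\mathcal C$ and condition (BQ) are exact under the following assumption.

**(R)** For every $z\in\Psi(\bar x)$, the gradients $\nabla_yg_i(\bar x,z)$, $i\in I(z)\setminus\{0\}$, are linearly independent. Strict complementarity holds at $\bar y$, that is, $I_+=I$.

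This condition is automatic when $p=0$. It restricts neither the lower-level Hessians nor the size of $\Psi(\bar x)$. Under (R), each $\Lambda(z)$ is a ray whose nonzero elements have $\mu_0>0$. Also $\dim M=1$, and $\mathcal B$ has $m$ generators.

**LEMMA 4.1** (Semi-infinite representation). *Assume* (LB) *and* (R), *and let the lower-level data be $C^k$ with $k\ge3$. There are a compact space $\mathcal T$ and a function $\vartheta(w,\zeta)$, continuous together with its $w$-derivatives up to order $k-2$, such that near $\bar w$*

$$\Gamma=\{w\mid E(w)=0,\ \ \vartheta(w,\zeta)\ge0\ \text{ for all }\zeta\in\mathcal T\},\tag{4.1}$$

*and $\{\nabla_w\vartheta(\bar w,\zeta)\mid\vartheta(\bar w,\zeta)=0\}=\mathcal A_0$.*

*Proof.* We first show that, near $\bar w$,

$$w\in\Gamma\iff E(w)=0\ \text{ and }\ \max_ic_i(w,\zeta)\ge0\ \text{ for }0\le r\le R.\tag{4.2}$$

Let $w\in\Gamma$ be close to $\bar w$. Its normalized Fritz John multipliers are supported on $I$ and are close to the unique normalized element of $\Lambda(\bar y)$. They are therefore positive on $I$. Thus $g_i(w)=0$ for $i\in I\setminus\{0\}$, and $\operatorname{rank}A(w)\le|I|-1=\operatorname{rank}\bar A$. By (2.6), $E(w)=0$, and Lemma 2.3(ii) gives the inequality in (4.2).

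Conversely, let the right-hand side of (4.2) hold, and suppose that $f(x,z)<f(w)$ for some $z\in K(x)$. By (LB), $z$ is close to $\Psi(\bar x)$, so its active constraint gradients are independent. A small displacement of $z$ then makes all components of $h(w,z-y)$ negative. This contradicts Lemma 2.3(ii) and proves (4.2).

Now fix an active $\bar\zeta$ and put $J:=\{i\mid c_i(\bar w,\bar\zeta)=0\}$. By (2.9), (2.10), and (R), every linear relation among the gradients of $c_i(\bar w,\cdot)$, $i\in J$, on $\Xi(\bar\zeta)$ is a multiple of one nonnegative vector. So these gradients are affinely independent.

Fix $j\in J$ and put $\Delta:=(c_i-c_j)_{i\in J\setminus\{j\}}$. In a product chart, choose a subspace $\Xi_1\subset\Xi(\bar\zeta)$ on which $\nabla_\zeta\Delta(\bar w,\bar\zeta)$ is bijective. The implicit function theorem gives a $C^{k-2}$ map $\Phi(w,\zeta)\in\zeta+\Xi_1$, defined near $(\bar w,\bar\zeta)$, with

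$$\Phi(\bar w,\zeta)=\zeta,\qquad\Delta(w,\Phi(w,\zeta))=\Delta(\bar w,\zeta).$$

It preserves $r$ if $\bar r=0$. Given $(w,\zeta')$ near $(\bar w,\bar\zeta)$, we can also solve $\Delta(\bar w,\zeta)=\Delta(w,\zeta')$ for $\zeta\in\zeta'+\Xi_1$. Hence $\Phi(w,\cdot)$ maps any small neighborhood of $\bar\zeta$ onto a set containing a fixed smaller neighborhood, for all $w$ close enough to $\bar w$.

On a small compact neighborhood of $\bar\zeta$ in $\{r\ge0\}$, define

$$\vartheta(w,\zeta):=\max_{i\in J}c_i(w,\Phi(w,\zeta))=c_j(w,\Phi(w,\zeta))+\max\{0,\max_i\Delta_i(\bar w,\zeta)\}.$$

The last term does not depend on $w$, so $\vartheta$ has the required smoothness. The functions $c_i$ with $i\notin J$ are negative near $(\bar w,\bar\zeta)$.

Cover the compact set of active points by the interiors of finitely many such neighborhoods, and let $\mathcal T$ be their disjoint union. Away from the active points, $\max_ic_i(w,\zeta)>0$ for $0\le r\le R$ and $w$ near $\bar w$. So (4.2) becomes (4.1).

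Finally, $\vartheta(\bar w,\zeta)=0$ exactly when $\zeta$ is active. Such a $\zeta$ minimizes $\max_ic_i(\bar w,\cdot)$, so Gordan's theorem gives $\omega$ with $(\zeta,\omega)\in\Omega$. For any such $\omega$, the function $\langle\omega,c(w,\Phi(w,\zeta))\rangle$ differs from $\vartheta(w,\zeta)$ by a constant. Since $\nabla_w\Phi$ takes values in $\Xi(\zeta)$, its gradient at $\bar w$ is $a(\zeta,\omega)$ by (2.7). ∎

**THEOREM 4.2** (Normal cone and local convexity). *Assume* (LB), (R), *and* (BQ).

(i) *One has $N(\bar w;\Gamma)=\widehat N(\bar w;\Gamma)=-\mathcal C$. Hence*
$$D^*\Psi(\bar w)(\eta)=\{\xi\in X^*\mid(-\xi,\eta)\in\mathcal C\}.$$

(ii) *If $X$ is Hilbert and the lower-level data are $C^4$, then a local $C^2$ diffeomorphism of $W$ maps a neighborhood of $\bar w$ in $\Gamma$ onto a convex subset of $V$ with nonempty interior in $V$. The subspace $V$ has codimension $m$.*

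*Proof.* By (4.1), for $w\in\Gamma$ we have $\nabla E(\bar w)(w-\bar w)=o(\|w-\bar w\|)$. We also have $\langle a,w-\bar w\rangle\ge-o(\|w-\bar w\|)$, uniformly in $a\in\mathcal A_0$. Together with (2.11), this gives $-\mathcal C\subset\widehat N(\bar w;\Gamma)$.

Let $\xi$ be the weak$^*$ limit of $\varepsilon_k$-normals $\xi_k$ at $w_k\to\bar w$ with $\varepsilon_k\to0$, and take $v\in\mathcal V$. By compactness, there are an open set $\mathcal T_1\subset\mathcal T$ and $\gamma>0$ such that, for $(w,v')$ near $(\bar w,v)$,

$$\nabla_w\vartheta(w,\zeta)v'\ge\gamma\ \text{ on }\mathcal T_1,\qquad\vartheta(w,\zeta)>0\ \text{ off }\mathcal T_1.\tag{4.3}$$

Choose $v_k\to v$ with $\nabla E(w_k)v_k=0$, and take $C^1$ curves in $E^{-1}(0)$ starting at $w_k$ with velocity $v_k$. By (4.3), for large $k$ they remain in $\Gamma$ for small positive times. So $\langle\xi_k,v_k\rangle\le\varepsilon_k\|v_k\|$. The sequence $\xi_k$ is bounded, and thus $\langle\xi,v\rangle\le0$. Lemma 2.4(ii) gives $-\xi\in\mathcal C$, which proves (i).

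To prove (ii), straighten $E^{-1}(0)$ to $V$ by a local $C^2$ diffeomorphism that sends $\bar w$ to $0$ and has derivative the identity there. Regard $\vartheta(\cdot,\zeta)$ as a function on $V$. If $\mathcal A_0=\emptyset$, all inequalities in (4.1) are strict near $\bar w$ and we are done.

Otherwise take a unit vector $\hat v\in\mathcal V$. As in (4.3), after discarding locally redundant indices we have $\vartheta'\hat v\ge\gamma>0$ and $\|\vartheta''\|\le B$ near $0$, uniformly in $\zeta$. Fix $\lambda>2B/\gamma$ and change variables by

$$\tilde\vartheta(v,\zeta):=\vartheta(v-\lambda\|v\|^2\hat v,\zeta).$$

On a small ball on which $2\lambda\|v\|\le1$,

$$\tilde\vartheta''[\xi,\xi]\le(4B-2\lambda\gamma)\|\xi\|^2\le0.$$

All the functions $\tilde\vartheta(\cdot,\zeta)$ are thus concave on this ball, and the set where they are all nonnegative is convex. It contains $s\hat v$ in its interior for small $s>0$, because $\tilde\vartheta(s\hat v,\zeta)\ge\gamma(s-\lambda s^2)$. ∎

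By the variational description of Fréchet normals [18, Theorem 1.30], assertion (i) shows that every element of $\mathcal C$ is the gradient at $\bar w$ of an objective that attains a local minimum on $\Gamma$ there. So under (R), condition (3.1) cannot be sharpened.

Next consider $C^3$ families $g_i(x,y,t)$, $i=0,\dots,p$, $t\in\mathbb R$, that reduce to the given data at $t=0$. We require (LB) with $(x,t)$ as the parameter, and denote the solution maps by $\Psi_t$. Call $\bar w$ *Lipschitz stable* if, for every such family,

$$\operatorname{dist}(\bar w,\operatorname{gph}\Psi_t)=O(t)\quad\text{as }t\downarrow0.$$

**THEOREM 4.3** (Characterization of stability). *Under* (LB), *condition* (BQ) *implies that $\bar w$ is Lipschitz stable. Under* (LB) *and* (R), *the converse also holds.*

*Proof.* Apply section 2 to the extended problem with parameter $(x,t)$. Its map $\tilde E$ restricts to $E$ at $t=0$, and its compact set $\tilde{\mathcal A}_0$ consists of pairs $(a,a')$ with $a\in\mathcal A_0$ and $a'\in\mathbb R$.

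Assume (BQ) and take $\hat v\in\mathcal V$. Choose $v$ with $\nabla E(\bar w)v+\partial_t\tilde E=0$. For large $\lambda$, the direction $(v+\lambda\hat v,1)$ is positive on $\tilde{\mathcal A}_0$. Theorem 3.1(i) gives a $C^1$ curve in the extended graph along which $t$ increases with unit initial speed. This proves stability.

Conversely, stability gives $w_t\in\operatorname{gph}\Psi_t$ such that $v_t:=(w_t-\bar w)/t$ is bounded. Lemma 4.1 for the extended problem yields

$$\nabla E(\bar w)v_t+\partial_t\tilde E\to0,\qquad\langle a,v_t\rangle+a'\ge-o(1)\ \text{ uniformly on }\tilde{\mathcal A}_0.\tag{4.4}$$

First add to the $g_i$ the terms $t\psi_i(y)$, where the $\psi_i$ are smooth, compactly supported, and have arbitrary values and gradients at $\bar y$. Then $\partial_t\tilde E$ is arbitrary. By (4.4), the finite-rank map $\nabla E(\bar w)$ is onto.

Second, replace $f$ by $f-t\psi(y)$, where $\psi$ is smooth, compactly supported, and equal to $|y-\bar y|^2$ near $\Psi(\bar x)$. Then $\partial_t\tilde E=0$. The $t$-derivative of a test is $-\mu_0|z-\bar y|^2$ or $-\mu_0|d|^2$, which is negative. By Lemma 2.3(iii), $a'\le-\gamma<0$ on $\tilde{\mathcal A}_0$ for some $\gamma$. So (4.4) shows that, for small $t$, a correction of $v_t$ of size $o(1)$ belongs to $\mathcal V$. ∎

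## 5. Generic bilevel programs

Let $X=\mathbb R^n$, and let all $g_i$ and $G_j$ be of class $C^\infty$. For $\pi=(b_i,\eta_i,\sigma,b'_j)$ in the corresponding Euclidean space $\Pi$, define

$$g_i^\pi(x,y):=g_i(x,y)+b_i+\langle\eta_i,y\rangle+\sigma|y|^2\quad(i=0,\dots,p),\qquad G_j^\pi:=G_j+b'_j.$$

If one lower-level constraint is $|y|^2-\rho^2\le0$, then (LB) holds everywhere for all small $\pi$.

**THEOREM 5.1** (Genericity of the qualification). *For Lebesgue almost every $\pi\in\Pi$, the perturbed program has the following properties.*

(i) *Condition* (BQ) *holds at every point of $\Gamma$ that satisfies* (LB). *If the point also satisfies the upper-level constraints, then* (BQ) *holds jointly with them. Consequently,* (3.2) *holds at every local solution satisfying* (LB), *for every differentiable objective $F$.*

(ii) *For every $F\in C^\infty$, the values of $F$ at the feasible points satisfying* (LB) *and the conditions of Theorem* 3.1(iii) *form a set of measure zero.*

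*Proof.* Fix index sets $I_+\subset I\subset\{0,\dots,p\}$ with $0\in I$, and fix an integer $\rho$. Put

$$\Sigma:=\{(w,\pi)\mid g_i^\pi(w)=0\ \text{ for }i\in I\setminus\{0\},\ \ \operatorname{rank}A^\pi(w)=\rho\}.$$

The matrices of rank $\rho$ form a manifold. Its tangent space at $\bar A$ consists of the matrices $B$ with $\langle\mu,Bd\rangle=0$ for all $\mu\in\ker\bar A^\top$ and $d\in\ker\bar A$. The parameters $b_i,\eta_i$ move the values $g_i^\pi(w)$ and the matrix $A^\pi(w)$ freely. So $\Sigma$ is a manifold.

At a point of the graph of type $(I,I_+,\rho)$, the tangent space of $\Sigma$ is given by $\nabla_wE\,v+\nabla_\pi E\,\dot\pi=0$, and $\nabla_\pi E$ is onto. If $\pi$ is a regular value of the projection $\Sigma\to\Pi$, then $\nabla_wE$ is onto as well. By Sard's theorem, for almost every $\pi$ the generators of $\mathcal B$ are independent at all points of $\Gamma$.

Suppose now that the remaining part of (i) fails at a point $(w,\pi)$ satisfying (LB). By Lemmas 2.4(i) and 2.3(iii), there are finitely many tests $\tau_s$, a set $J'$ of active upper-level indices, and numbers $\alpha_j>0$ such that

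$$\sum_s\nabla\tau_s(w)-\sum_{j\in J'}\alpha_j\nabla G_j^\pi(w)\in\mathcal B,\tag{5.1}$$

where at least one of the two sums is nonempty.

Record the following data: the type $(I,I_+,\rho)$, the set $J'$, the numbers of jump and diffusion tests, and the supports of their multipliers $\mu^s$ and $\kappa^s|_{I_0}$. There are countably many such records. For a given record, let $\widehat\Sigma$ consist of the points $(w,\pi)\in\Sigma$ together with:

- a point $z_s\ne y$ for each jump test;
- vectors $0\ne d_s\in\ker A^\pi(w)$ and $e_s\in\mathbb R^m$ for each diffusion test;
- multipliers $\mu^s$, $\kappa^s|_{I_0}$, and $\alpha$ that are positive on the recorded supports and zero elsewhere.

No further relations are imposed. Since the rank is constant, $\widehat\Sigma$ is a smooth fiber bundle over $\Sigma$. Define on it the smooth function

$$\Theta:=\sum_s\tau_s(w)-\sum_{j\in J'}\alpha_jG_j^\pi(w),$$

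where $\tau_s$ is given by the formulas of Definition 2.1 for the data $g^\pi$. The components $\kappa^s|_{I_+}$ do not affect $\Theta$, because $A^\pi(w)d_s=0$.

At any point of $\widehat\Sigma$, consider the variation $\nu$ of $\pi$ alone that adds $|\cdot-y|^2$ to every $g_i$ and subtracts $1$ from every $G_j$. It changes neither $g_i^\pi(w)$ nor $A^\pi(w)$, so it is tangent to $\widehat\Sigma$. Moreover,

$$d\Theta(\nu)=\sum_{\text{jumps}}\|\mu^s\|_1|z_s-y|^2+\sum_{\text{diffusions}}\|\mu^s\|_1|d_s|^2+\sum_{j\in J'}\alpha_j>0.$$

Thus $\Theta^{-1}(0)$ is a manifold, and it contains the point given by (5.1).

At that point, freeze the components $\kappa^s|_{I_+}$ at their values from (2.5), and compute the partial derivatives of $\Theta$ in the ambient space.

- Those in $z_s$ and $e_s$ vanish, because $\mu^s$ is a Fritz John multiplier.
- Those in $d_s$ vanish by (2.5).
- Those in the multipliers vanish by complementarity.
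- The one in $w$ is the left-hand side of (5.1), which vanishes on $V$.

Hence $d\Theta$ vanishes on every tangent vector to $\widehat\Sigma$ with $\dot\pi=0$.

It follows that the point is critical for the projection $\Theta^{-1}(0)\to\Pi$. Otherwise some $\nu'\in\ker d\Theta$ would have the same $\pi$-component as $\nu$. Then $\nu-\nu'$ would satisfy $\dot\pi=0$ and $d\Theta(\nu-\nu')>0$, which is impossible. Sard's theorem, applied to each record, proves (i).

For (ii), let $\pi$ be a regular value of all the projections $\Sigma\to\Pi$. Then the slices of the bundles $\widehat\Sigma$ over $\pi$ are manifolds; we now also admit records with both sums empty. By the computation above, a point satisfying (3.2) gives a critical point of $F-\Theta$ on one of these slices, with critical value $F(w)$. One more application of Sard's theorem completes the proof. ∎

**Remark 5.2** (The pessimistic model). Suppose that the $G_j$ do not depend on $y$, and that (LB) holds at all feasible points. For almost every $\pi$, Theorems 3.1(i) and 5.1 show that every feasible point is a limit of feasible points with a unique lower-level solution. So the optimistic and pessimistic infima, taken over the admissible $x$ with $\Psi(x)\neq\emptyset$, coincide for all continuous $F$ simultaneously.

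## 6. Multipliers in infinite dimensions

If $\dim X=\infty$, the closure in the definition of $\mathcal C$ matters. We describe it for $p=0$.

A *Lévy triple* $(\beta,Q,\nu)$ at $\bar y$ consists of a vector $\beta\in\mathbb R^m$, a positive semidefinite matrix $Q$, and a nonnegative Borel measure $\nu$ on a bounded subset of $\mathbb R^m\setminus\{\bar y\}$ with $\int|z-\bar y|^2d\nu<\infty$. It acts on scalar- or vector-valued $C^2$ functions of $z\in\mathbb R^m$ by

$$L\psi:=\psi'(\bar y)\beta+\tfrac12\sum_{i,j}Q_{ij}\,\partial_i\partial_j\psi(\bar y)+\int\big[\psi(z)-\psi(\bar y)-\psi'(\bar y)(z-\bar y)\big]\,d\nu(z).$$

This is the Lévy–Khintchine form of the generator of a Markov process, which explains our terminology. Its connection with the maximum principle is due to Courrège [9]. Call the triple *admissible* if $\nabla^2_{yy}f(\bar w)Q=0$ and $\nu$ is carried by $\Psi(\bar x)$.

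**THEOREM 6.1** (Lévy–Khintchine multipliers). *Let $p=l=0$.*

(i) *Under* (LB) *and* (BQ), *the cone $\mathcal C$ consists of the vectors $L[\nabla f(\bar x,\cdot)]$ with $L$ admissible. In particular, if $\bar w$ is a local solution of* (1.2) *and $F$ is differentiable at $\bar w$, then for some admissible $L$*

$$\nabla_xF(\bar w)=L[\nabla_xf(\bar x,\cdot)],\qquad\nabla_yF(\bar w)=L[\nabla_yf(\bar x,\cdot)].\tag{6.1}$$

(ii) *For every Lévy triple at $0$ there is a bilevel program with Hilbert $X$, with $f\in C^4$ and $F\in C^1$, that has the following property. The origin is a global solution satisfying* (LB) *and* (BQ), *and the given triple is the only one satisfying* (6.1).

*Proof.* Here $D=\mathbb R^m$, the vector $e$ and the weights $\omega$ play no role, and

$$c(w,r,d)=r^{-2}\big[f(x,y+rd)-f(w)-r\nabla_yf(w)d\big],\qquad c(w,0,d)=\tfrac12\nabla^2_{yy}f(w)[d,d].$$

The set $\Omega$ consists of the pairs $(r,d)$ with $r>0$ and $\bar y+rd\in\Psi(\bar x)$, and of the pairs $(0,d)$ with $\nabla^2_{yy}f(\bar w)d=0$. In both cases $|d|=1$.

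The closed convex hull of $\mathcal A_0$ is the set of integrals of $\nabla_wc(\bar w,\cdot)$ against probability measures on the compact set $\Omega$. By (2.11), $\mathcal C$ therefore consists of the gradients at $\bar w$ of the functions

$$\nabla_yf(w)\beta+\int_\Omega c(w,r,d)\,d\rho(r,d),\tag{6.2}$$

where $\rho\ge0$ is a finite measure. Let $\nu$ be the image of $r^{-2}\rho|_{\{r>0\}}$ under $(r,d)\mapsto\bar y+rd$, and let $Q:=\int_{\{r=0\}}dd^\top d\rho$. The gradient of (6.2) is then $L[\nabla f(\bar x,\cdot)]$. Every admissible triple arises in this way, as one sees by diagonalizing $Q$. This proves (i).

For (ii), let $\mathbb B$ be a closed ball centered at $0$ that carries $\nu$. Let $f_0\ge0$ be smooth and coercive with zero set $\mathbb B$. Take the Sobolev space $X=H^s(\mathbb R^m)$ with $s>4+m/2$, and put

$$f(x,y):=f_0(y)+x(y).$$

Then $f\in C^4$, $\Psi(0)=\mathbb B$, and (LB) holds at the origin. The generators of $\mathcal B$ are independent because the gradient of $x$ at $0$ is arbitrary. Any $x$ equal to $|z|^2$ near $\mathbb B$ gives $(x,0)\in\mathcal V$. So (BQ) holds.

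Let $F$ be the function (6.2) corresponding to the given triple. It is $C^1$, nonnegative on $\Gamma$, and zero at the origin. The first equation in (6.1) determines $L$ on all smooth compactly supported functions. Functions supported away from $0$ determine $\nu$, and the others then determine $\beta$ and $Q$. ∎

**Remark 6.2** (Finite sums do not suffice). It is stated in [11, Remark 5.3] that the value function conditions extend unchanged to Asplund spaces. In the inner semicompact case, their convex combinations must in general be read as integrals.

Indeed, in the construction above take $\beta=0$, $Q=0$, and Lebesgue measure on $\mathbb B$ for $\nu$. Then
$$F(x,y)=\int_{\mathbb B}[f(x,y+z)-f(x,y)]\,dz\ \ge\ -\nu(\mathbb B)\big(f(x,y)-\varphi(x)\big),$$
so the program is partially calm at the origin. However, $\nabla_xF(0,0)$ is not a finite combination of point evaluations.
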